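\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}\newcommand{\I}{\mathbf{I}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\0}{\mathbf{0}}
\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Dec}{\mathcal{S}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
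\newcommand{\fpen}{f_{\mathrm{pen}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Uniqueness of the Empirical Bayes Linked Matrix Decomposition\\ Without Rank or Independence Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrices that are linked by rows and columns are often summarized as a sum of shared and specific low-rank modules. The modules can be interpreted only if they are unique. The existing uniqueness theorem for the empirical variational Bayes decomposition (EV-BIDIFAC) requires linearly independent factors in every row set and column set, and its proof uses a convexity property that the EV-BIDIFAC penalty lacks. We remove the independence conditions for the standard model with global, row-shared, column-shared and individual modules. For any number of matrices of any sizes, and for almost every data set, exactly one decomposition minimizes the free energy, whatever its ranks. The same statement is false for the nuclear norm. For arbitrary patterns of partial sharing we give a condition that is necessary and sufficient, for almost every data set, for a solution to be determined by its fit or by its free energy. The condition can be read from the last iteration of the estimation algorithm. Both results hold for a broad class of strictly concave penalties. We also show that, under linear independence, solutions are determined by their fit for every data set and without convexity.
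\end{abstract}

\section{Introduction}

Many studies produce a grid of data matrices. In cancer genomics, for example, the rows of the grid may be molecular platforms and its columns may be cohorts of tumor and normal samples. A common analysis writes the data as a sum of low-rank \emph{modules}, each confined to part of the grid, and reports how much variation is shared and how much is specific. Because the modules overlap, a given fit can be divided among them in infinitely many ways. Such a report is therefore meaningful only if the method selects a single division.

For matrices linked in one dimension, uniqueness is usually obtained from orthogonality constraints \citep{jive,ajive,slide}. The BIDIFAC and BIDIFAC+ methods for two dimensions \citep{park,lph} instead penalize the nuclear norm of each module. \citet[Theorem 1]{lph} showed that at most one minimizer of this penalty has linearly independent factors within every row set and column set. \citet{hp} characterize uniqueness for a single nuclear norm under affine constraints.

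To reduce over-shrinkage, \citet{lock} introduced EV-BIDIFAC. It applies the empirical variational Bayes (EVB) estimator of \citet{nak13,nak15} to each module in turn, much like the mean update algorithm of \citet{samf}. The uniqueness theorem of \citet[Section 6]{lock} extends the result of \citet{lph} to weighted sums of singular values, under the same independence conditions. This leaves two gaps. First, the theorem says nothing about decompositions that violate those conditions, either as solutions or as competitors. Second, its proof uses convexity of the weighted sum, which requires nonincreasing weights \citep{chen}. EVB shrinks large singular values least, so its weights increase.

General results for nonconvex problems do not close these gaps. \citet{cox} proves almost sure uniqueness for penalized least squares when the parameters are determined by the fit, which fails here. \citet{dil} treat generic linear perturbations of all the variables, whereas our data interact only with the sum of the modules. We do borrow two ideas from these papers: differentiating the objective in the data, and splitting a semialgebraic solution set into analytic branches.

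In this article we prove that the EV-BIDIFAC optimum is unique for almost every data set, with no condition on ranks, dimensions or factors (Theorem~\ref{thm:main}). This covers the model of \citet{park} on a grid of any size, and so every pattern of modules in the simulations and application of \citet{lock}. For arbitrary patterns we give an exact criterion for uniqueness (Theorem~\ref{thm:crit}). We also prove a version of the earlier theorems that applies to EV-BIDIFAC (Theorem~\ref{thm:det}).

\section{Notation and Setting}

The data $\X: M\times N$ consist of blocks $\X_{ij}: M_i\times N_j$ for $i=1,\dots,I$ and $j=1,\dots,J$. We write $\X_{i\bullet}$ and $\X_{\bullet j}$ for a row and a column of blocks, $\sigma_r(\cdot)$ for the $r$th largest singular value, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The blocks are fully observed and have been divided by their noise standard deviations.

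A \emph{design} is a list of distinct pairs $(\mathcal I_k,\mathcal J_k)$, $k=1,\dots,K$, of nonempty sets $\mathcal I_k\subseteq\{1,\dots,I\}$ and $\mathcal J_k\subseteq\{1,\dots,J\}$. Module $k$ occupies the blocks in $\mathcal I_k\times\mathcal J_k$, which form a submatrix of size $m_k\times n_k$. For $\Z: M\times N$, let $\Z_{[k]}$ be $\Z$ with all entries outside this submatrix set to zero. A \emph{decomposition} is a list $\Dec=\{\bS^{(k)}\}_{k=1}^K$ of $M\times N$ matrices in which $\bS^{(k)}$ vanishes outside module $k$. Its \emph{fit} is $\sum_k\bS^{(k)}$, and its \emph{residual} is $\X$ minus the fit.

A design is \emph{standard} if each module is global (all blocks), row-shared (one row of blocks), column-shared (one column of blocks) or individual (one block). These are the modules of \citet{park}. If $I,J\le2$, every design is standard. A design is \emph{nested} if $J=1$ and any two sets $\mathcal I_k$ are nested or disjoint, or if this holds after transposition.

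\section{Single-matrix results}

Consider $\X=\U\V^T+\m E$ of size $m\times n$, where $\m E$ has independent standard normal entries and the factors have $\min(m,n)$ columns. Under the priors $p_u$ and $p_v$, the factor entries are independent centered normal variables with a separate variance for each column. EVB minimizes the free energy, which up to a constant is
\begin{equation}\label{eq:free}
\tfrac12E_q\|\X-\U\V^T\|_F^2+\mathrm{KL}(q_u\|p_u)+\mathrm{KL}(q_v\|p_v),
\end{equation}
over the prior variances and over distributions $q=q_u(\U)q_v(\V)$. Variances may tend to zero. The next result restates the solution of \citet{nak13,nak15} as a penalty on the estimate $\bS=E_q(\U\V^T)$. It is proved in Appendix~\ref{app:pen}.

\begin{proposition}\label{prop:pen}
For $s\ge0$ define $w\ge0$ by $s^2=w^3/\{(w+m)(w+n)\}$, and let
\[
2\rho_{m,n}(s)=m\log(1+w/m)+n\log(1+w/n)+w-s^2 .
\]
The infimum of \eqref{eq:free} subject to $E_q(\U\V^T)=\bS$ is $\frac12\|\X-\bS\|_F^2+\sum_r\rho_{m,n}(\sigma_r(\bS))$. For $s>0$ we have $\rho_{m,n}'(s)=w/s-s>0$ and $\rho_{m,n}''(s)<0$.
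\end{proposition}

The EVB estimator sets the singular values of $\X$ below a threshold to zero. It replaces each remaining value $d$ by the larger solution of $s+\rho'_{m,n}(s)=d$, which is
\begin{equation}\label{eq:evb}
s=\Big(d^2-m-n+\sqrt{(d^2-m-n)^2-4mn}\Big)\big/(2d).
\end{equation}

We use only a few properties of this penalty. Call $\rho$ \emph{admissible} if it is continuous and unbounded on $[0,\infty)$ with $\rho(0)=0$, it is real analytic on $(0,\infty)$ with $\rho'>0$ and $\rho''<0$, and the graph of $\rho'$ is semialgebraic. By Proposition~\ref{prop:pen}, $\rho_{m,n}$ is admissible. So are positive multiples of $\log(1+s/\gamma)$ for $\gamma>0$, and of $s^q$ for rational $q\in(0,1)$.

\section{The EV-BIDIFAC objective}

For admissible $\rho_1,\dots,\rho_K$, let
\begin{equation}\label{eq:obj}
F(\Dec)=\frac12\Big\|\X-\sum_k\bS^{(k)}\Big\|_F^2+\fpen(\Dec),\qquad
\fpen(\Dec)=\sum_k\sum_r\rho_k\big(\sigma_r(\bS^{(k)})\big).
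\end{equation}
This function is continuous and coercive, so it has a global minimizer. In EV-BIDIFAC the modules are independent under $q$, so their variances and their divergence terms add. Proposition~\ref{prop:pen} then shows that \eqref{eq:obj} with $\rho_k=\rho_{m_k,n_k}$ is the EV-BIDIFAC free energy, minimized over everything except the estimated modules. Algorithm 1 of \citet{lock} minimizes $F$ over one module at a time. If it converges, its limit minimizes $F$ in each module separately.

Say that $\Dec$ is \emph{aligned} with a matrix $\Z$ if each module has a singular value decomposition $\bS^{(k)}=\sum_rs_{kr}\bu_{kr}\bv_{kr}^T$, with all $s_{kr}>0$, such that
\begin{equation}\label{eq:align}
\Z_{[k]}\bv_{kr}=z_{kr}\bu_{kr},\qquad \Z_{[k]}^T\bu_{kr}=z_{kr}\bv_{kr}
\end{equation}
for some numbers $z_{kr}>0$. Say that $\Dec$ is \emph{stationary} if it is aligned with its residual and $z_{kr}=\rho_k'(s_{kr})$.

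On the manifold of matrices of a fixed rank, the penalty of module $k$ is smooth with gradient $\sum_r\rho_k'(s_{kr})\bu_{kr}\bv_{kr}^T$. The tangent space is spanned by the matrices $\bu_{kr}\m b^T$ and $\m a\bv_{kr}^T$ supported on the module. Hence stationarity means exactly that $F$ has zero derivative along all smooth curves that preserve the ranks. In particular, local minimizers of $F$ and limits of the algorithm are stationary.

\section{Uniqueness}

The theorems of \citet{lph} and \citet{lock} assume the following of both decompositions being compared.
\begin{quote}
\textbf{(LI)} For each $i$, the restrictions to row set $i$ of the vectors $\bu_{kr}$ with $i\in\mathcal I_k$ are linearly independent. For each $j$, the restrictions to column set $j$ of the vectors $\bv_{kr}$ with $j\in\mathcal J_k$ are linearly independent.
\end{quote}
Our main result assumes nothing about either decomposition.

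\begin{theorem}\label{thm:main}
Take a standard or nested design, with any block sizes and admissible penalties. For every $\X$ outside a closed set of Lebesgue measure zero:
\begin{enumerate}
\item $F$ has exactly one global minimizer. It is the only minimizer of $\fpen$ among all decompositions with the same fit.
\item $F$ has finitely many local minimizers. Each differs from every other stationary decomposition both in its fit and in its value of $F$.
\end{enumerate}
\end{theorem}

The proof rests on a criterion that holds for every design. Call a stationary decomposition with residual $\Z$ \emph{separated} if, for each $k$, none of the numbers $z_{kr}$ is a singular value of $\Z_{[k]}-\sum_rz_{kr}\bu_{kr}\bv_{kr}^T$. At a fixed point of the algorithm, this says that the amount $d-s$ removed from a retained singular value in \eqref{eq:evb} never equals a singular value discarded in the same update. It can be checked from quantities that the algorithm has already computed, and it places no bound on the ranks.

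\begin{theorem}\label{thm:crit}
Take any design and admissible penalties. There is a closed set $\cE$ of measure zero such that, for $\X\notin\cE$ and any stationary $\Dec$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Dec$ is separated;
\item[(b)] no other stationary decomposition has the same fit;
\item[(c)] no other stationary decomposition has the same value of $F$.
\end{enumerate}
For $\X\notin\cE$, only finitely many stationary decompositions are separated, and they include all those that satisfy (LI).
\end{theorem}

Thus, for any design and almost every $\X$, a global minimizer is unique if and only if it is separated. For this it suffices that the minimizer itself satisfies (LI), with no condition on its competitors. If both decompositions satisfy (LI), then neither an exceptional set nor a penalty is needed.

\begin{theorem}\label{thm:det}
Take any design. If two decompositions have the same fit, are aligned with the same matrix $\Z$, and both satisfy (LI), then they are equal.
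\end{theorem}

Theorem~\ref{thm:det} applies, for every $\X$, to fixed points of any cyclic singular value shrinkage algorithm that strictly reduces the values it retains. This includes EV-BIDIFAC. It also contains the theorem of \citet{lph}, and that of \citet{lock} for positive nonincreasing weights. Indeed, those penalties are convex, so all minimizers with a given fit share a Lagrange multiplier $\Z$, and $\Z_{[k]}$ is a subgradient of the $k$th penalty at $\bS^{(k)}$. By \citet{lewis}, the two matrices then have a common singular value decomposition, and the singular values of $\Z_{[k]}$ form a subgradient of the corresponding vector norm. This gives \eqref{eq:align} with $z_{kr}$ at least the smallest weight.

Theorems~\ref{thm:det}, \ref{thm:crit} and \ref{thm:main} are proved, in that order, in Appendices~\ref{app:det}--\ref{app:main}.

\section{Examples}

The following examples use $I=J=2$ with all nine modules.

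\subsection{Optima that violate linear independence}

Let all blocks be $n\times n$, and let $\X_0$ and its four blocks be invertible. For $\X$ near $t\X_0$, the minimum of the EV-BIDIFAC objective is $O(\log t)$. So for large $t$ the optimal fit and its blocks are also invertible. Under (LI), at most $n$ rank-one components meet each row set or column set, while at least $n$ must meet each block. All components would then be global, and the fit would have rank at most $n$. Hence no decomposition of the optimal fit satisfies (LI). Theorem~\ref{thm:main} still applies.

\subsection{Failure of uniqueness for the nuclear norm}

Let all blocks be $1\times1$, and use the default BIDIFAC penalty $\sum_k\lambda_k\|\bS^{(k)}\|_*$ with $\lambda_k=\sqrt{m_k}+\sqrt{n_k}$. Put
\[
\Z_\theta=(1+\sqrt2)\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.
\]
For any $\X$ near $3\Z_{\pi/4}$, choose $\theta$ near $\pi/4$ with $\tan\theta=(\X[1,2]+\X[2,1])/(\X[1,1]-\X[2,2])$. The ratios $r_{ij}=\X[i,j]/\Z_\theta[i,j]$ satisfy $r_{11}+r_{22}=r_{12}+r_{21}$, so $r_{ij}=1+a_i+b_j$ with $a_i$ and $b_j$ near $1$. Let row module $i$ be $a_i$ times row $i$ of $\Z_\theta$, let column module $j$ be $b_j$ times column $j$, and let the other modules be zero.

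The residual is $\Z_\theta$. Its operator norm equals $\lambda_k$ on the four nonzero modules and is below $\lambda_k$ on the others, so the convex optimality conditions hold. They also hold for $a_i+t$ and $b_j-t$ with $t$ small. The minimizer is therefore not unique on an open set of data, and Theorem~\ref{thm:main} fails for linear $\rho_k$.

\subsection{Fixed points that are not separated}\label{sec:ex}

Use the EVB penalties, let all blocks be $2\times2$, and write $\varphi_k=(\rho_k')^{-1}$. Identify $\mathbb R^2$ with $\mathbb C$. A real $4\times4$ matrix is then a map $\m x\mapsto\m A\m x+\m B\bar{\m x}$, given by a pair $(\m A,\m B)$ of complex $2\times2$ matrices. Take $\Z=(\bzeta,\0)$ with $\bzeta$ near $t\bzeta_0$, where $\bzeta_0=\left(\begin{smallmatrix}1&1\\1&\mathrm i\end{smallmatrix}\right)$.

On each of the eight nonglobal modules, $\bzeta$ restricts to $z_k\m a_k\m b_k^*$ with unit vectors $\m a_k,\m b_k$. So $z_k$ is a double singular value of $\Z_{[k]}$. Let $\bS^{(k)}$ have real rank one, with singular value $\varphi_k(z_k)$ and singular vectors $e^{\mathrm i\theta_k}\m a_k$ and $e^{\mathrm i\theta_k}\m b_k$. Let the global module be zero. This decomposition is not separated, and it is stationary for
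\[
\X=\Big(\bzeta+\tfrac12\sum_k\varphi_k(z_k)\m a_k\m b_k^*,\ \ \tfrac12\sum_k\varphi_k(z_k)e^{2\mathrm i\theta_k}\m a_k\m b_k^T\Big).
\]
For small $t$ it is a fixed point of the algorithm, because $\Z$ is small and each $\varphi_k(z_k)$ is large.

These matrices $\X$ fill an open set. The first component depends only on $\bzeta$. Its Jacobian at $t\bzeta_0$ is analytic in $t>0$, and it tends to the identity as $t\to\infty$ because $\varphi_k$ and $\varphi_k'$ tend to zero. It is therefore invertible for some arbitrarily small $t$.

For the second component, the matrices $\m a_k\m b_k^T$ of the individual modules form a complex basis. Those of the row and column modules are multiples of
$\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}0&0\\1&-\mathrm i\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}0&1\\0&\mathrm i\end{smallmatrix}\right)$,
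and form a second basis. Let $\m T$ express the second basis in the first. Set $\theta_k=0$ on the first and $\theta_k=\theta$ on the second. The eight angular derivatives are independent over $\mathbb R$ whenever the nonzero trigonometric polynomial $\det\operatorname{Im}(e^{2\mathrm i\theta}\m T)$ does not vanish. The inverse function theorem now gives the open set.

By Theorem~\ref{thm:crit}, for almost every $\X$ in this set the fixed point is not determined by its fit. So separation is not automatic, and Theorem~\ref{thm:main} does not extend from local minimizers to all fixed points.

\section{Conclusion and discussion}

The concavity that lets EV-BIDIFAC avoid over-shrinkage also makes its decomposition unique. For standard and nested designs, the optimum is unique with probability one whenever the data have a density, with no need for the model to be correct or the fit to have low rank. For other designs, separation decides uniqueness. We have not determined whether local minimizers are almost surely separated for every design, and we do not claim that the algorithm finds a local or global minimizer.

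The noise scales may be fixed, or estimated from the data and rounded to any countable grid, since a countable union of null sets is null. An unrounded scale-equivariant estimate confines the scaled data to a null set, and in that case only Theorem~\ref{thm:det} applies directly. This case and that of missing data are natural directions for future work.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:pen}}\label{app:pen}

Let
\[
g(s)=\min\{\omega^2-m\log(1-a^2)-n\log(1-b^2):\ a,b\in[0,1),\ \omega\ge0,\ a\omega b=s\}.
\]
For $s>0$ this problem is convex in $(\log a,\log\omega,\log b)$. Its Lagrange conditions are $\omega^2=ma^2/(1-a^2)=nb^2/(1-b^2)$, and the constraint shows that this common value is $w$. Hence $g(s)=2\rho_{m,n}(s)+s^2$. Differentiating in $w$ gives $ds/dw>0$ and $sg'(s)=2w$. So $g(e^t)$ is increasing and convex in $t$, and $\rho_{m,n}'(s)=w/s-s>0$. With $h=mn/(m+n)$,
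\[
\rho_{m,n}'(s)^2=\frac{(m+n)^2(w+h)^2}{w(w+m)(w+n)}.
\]
The logarithmic derivative in $w$ is negative, since $\frac1{w+h}<\frac1w$ and $\frac1{w+h}<\frac1{w+m}+\frac1{w+n}$. Thus $\rho_{m,n}''<0$.

Take $q$ with finite free energy and $E_q(\U\V^T)=\bS$. Let $\bar\U=E_q\U$, $\m C_u=E_q\U^T\U$ and $\m A=\bar\U\m C_u^{-1/2}$, and define $\m C_v$ and $\m B$ from $\V$ in the same way. Optimizing the prior variances and using Hadamard's inequality gives $-E_q\log p_u\ge\frac m2\log\det(2\pi e\,\m C_u/m)$. The entropy of $q_u$ is at most $\frac m2\log\det(2\pi e(\m C_u-\bar\U^T\bar\U)/m)$, by subadditivity over rows, the Gaussian entropy bound and concavity of $\log\det$. Hence $2\,\mathrm{KL}(q_u\|p_u)\ge-m\log\det(\I-\m A^T\m A)$, and similarly for $\V$.

With $\W=\m C_u^{1/2}\m C_v^{1/2}$ we have $\bS=\m A\W\m B^T$ and $E_q\|\U\V^T\|_F^2=\|\W\|_F^2$. So twice \eqref{eq:free} is at least
\[
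\|\X-\bS\|_F^2-\|\bS\|_F^2+\sum_rg\big(\sigma_r(\m A)\sigma_r(\W)\sigma_r(\m B)\big).
\]
Horn's inequality states that $\prod_{r\le l}\sigma_r(\bS)\le\prod_{r\le l}\sigma_r(\m A)\sigma_r(\W)\sigma_r(\m B)$ for all $l$. Because $g(e^t)$ is increasing and convex, it implies that the last sum is at least $\sum_rg(\sigma_r(\bS))$ \citep[Section 3.3]{hj}. This proves the lower bound.

For the upper bound, take the optimal $(a,\omega,b)$ for each singular triple $(s,\bu,\bv)$ of $\bS$. Give the corresponding columns the independent laws $N(a\sqrt\omega\,\bu,\omega(1-a^2)\I/m)$ and $N(b\sqrt\omega\,\bv,\omega(1-b^2)\I/n)$, with prior variances $\omega/m$ and $\omega/n$. For $s=0$ take $a=b=0$ and let $\omega\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

Let $\Y$ be the common fit. List the rank-one components of the first decomposition, over all modules, as $(s_r,z_r,\bu_r,\bv_r)$, and put $\bLam=\operatorname{diag}(z_r)$. Let column $r$ of $\m A_i$ be the restriction of $\sqrt{s_rz_r}\,\bu_r$ to row set $i$. Define $\m B_j$ from the $\bv_r$ in the same way. Let $\m E_i$ and $\m E^j$ be the diagonal $0$--$1$ matrices marking the components whose module includes row set $i$ and column set $j$, respectively. Tildes refer to the second decomposition. By \eqref{eq:align},
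\[
\Y_{i\bullet}\Z_{i\bullet}^T=\m A_i\m A_i^T,\qquad
\Y_{\bullet j}^T\Z_{\bullet j}=\m B_j\m B_j^T,\qquad
\Y_{ij}=\m A_i\bLam^{-1}\m B_j^T,
\]
and the same identities hold with tildes.

Two factors of full column rank of the same positive semidefinite matrix differ by an orthogonal matrix. So (LI) gives $\tilde{\m A}_i=\m A_i\m P_i$ and $\tilde{\m B}_j=\m B_j\m Q_j$, where
\[
\m P_i\m P_i^T=\m E_i,\quad \m P_i^T\m P_i=\tilde{\m E}_i,\quad
\m Q_j\m Q_j^T=\m E^j,\quad \m Q_j^T\m Q_j=\tilde{\m E}^j .
\]
Comparing the two expressions for $\Y_{ij}$ and using (LI) again,
\begin{equation}\label{eq:PQ}
\m E_i\bLam^{-1}\m E^j=\m P_i\tilde\bLam^{-1}\m Q_j^T .
\end{equation}
Multiply \eqref{eq:PQ} on the right by $\m Q_j$, and its transpose on the right by $\m P_i$. This gives
\[
\bLam^{-1}\m E_i\m Q_j=\m P_i\tilde{\m E}^j\tilde\bLam^{-1},\qquad
\bLam^{-1}\m E^j\m P_i=\m Q_j\tilde{\m E}_i\tilde\bLam^{-1}.
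\]
Suppose $\m P_i[r,t]\ne0$. If column set $j$ belongs to the module of component $r$ or to that of component $t$, one of these identities gives $\m Q_j[r,t]\neq0$, and so $j$ belongs to both. In the same way, $\m Q_j[r,t]\ne0$ implies $\m P_i[r,t]\neq0$ for every row set $i$ of either module, and so $i$ belongs to both. Hence all $\m P_i[r,t]$ and $\m Q_j[r,t]$ vanish unless $r$ and $t$ lie in the same module.

Let $\m D_k$ be the diagonal matrix marking the components of module $k$. We have shown that $\m P_i\tilde{\m D}_k=\m D_k\m P_i$. By \eqref{eq:PQ},
\[
\tilde\bS^{(k)}_{ij}=\m A_i\m P_i\tilde{\m D}_k\tilde\bLam^{-1}\m Q_j^T\m B_j^T=\m A_i\m D_k\bLam^{-1}\m B_j^T=\bS^{(k)}_{ij}
\]
for all $i$, $j$ and $k$. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

We first describe the stationary decompositions and establish three lemmas. Let $\varphi_k$ be the inverse of $\rho_k'$. It is analytic on an open subinterval of $(0,\infty)$, and it tends to infinity at the left endpoint.

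A \emph{cluster} $c$ of a matrix $\Z$ consists of a module $k$ and a positive singular value $z_c$ of $\Z_{[k]}$. We write $c\in k$. Let $\mu_c$ be the multiplicity of $z_c$, and let the $\mu_c$ columns of $\U_c$ and $\V_c$ be orthonormal singular vectors with $\Z_{[k]}\V_c=z_c\U_c$. Since $\rho_k'$ is injective, a decomposition with residual $\Z$ is stationary if and only if
\begin{equation}\label{eq:rep}
\bS^{(k)}=\sum_{c\in k}s_c\U_c\bPi_c\V_c^T\qquad(k=1,\dots,K),
\end{equation}
where each $\bPi_c$ is an orthogonal projection of some rank $p_c$, and $s_c=\varphi_k(z_c)$ whenever $p_c>0$. Call $c$ \emph{split} if $0<p_c<\mu_c$, and let $\cC$ be the set of split clusters. The decomposition is separated exactly when $\cC$ is empty.

With $\G$ ranging over symmetric $\mu_c\times\mu_c$ matrices, define
\begin{align*}
\cN_c&=\{\U_c\G\V_c^T:\ \tr\G=0\},\\
\cB_c&=\{\U_c\G\V_c^T:\ \bPi_c\G\bPi_c=\0,\ (\I-\bPi_c)\G(\I-\bPi_c)=\0\}.
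\end{align*}
Then $\cB_c\subseteq\cN_c$ and $\dim\cB_c=p_c(\mu_c-p_c)$. The matrices $\G$ in the definition of $\cB_c$ form the tangent space at $\bPi_c$ to the manifold of projections of rank $p_c$.

The \emph{type} of a stationary pair $(\X,\Dec)$ lists, for each $k$, the pairs $(\mu_c,p_c)$ in order of decreasing $z_c$. There are finitely many types. The pairs of each type form a semialgebraic set, by the Tarski--Seidenberg theorem and the assumption on $\rho_k'$. We apply the cylindrical decomposition of semialgebraic sets into analytic cells \citep{bcr,vdm}, which gives the following. There are finitely many disjoint connected open sets $\Omega\subseteq\mathbb R^{M\times N}$ whose union has a null complement. The stationary pairs with $\X\in\Omega$ form a finite union of \emph{cells}, each of constant type. A cell is the image of an analytic map $(\X,\tau)\mapsto(\X,\Dec(\X,\tau))$ defined on $\Omega\times(0,1)^e$ for some $e\ge0$. Fixing $\tau$ gives an analytic \emph{branch} through any given point of the cell.

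\begin{lemma}\label{lem:grad}
On each cell, the value of $F$ is an analytic function $f(\X)$ of $\X$ alone, and the residual is $\nabla f(\X)$.
\end{lemma}

\begin{proof}
The ranks are constant on the cell. By stationarity, the derivative of $F$ along any smooth curve in the cell is therefore $\langle\Z,\dot\X\rangle$, where $\Z$ is the residual. So $F$ does not depend on $\tau$, and its gradient in $\X$ is the analytic function $\Z$.
\end{proof}

Let $\cE$ consist of the complement of the union of the sets $\Omega$, together with the zero sets of $f-\tilde f$ and of $\nabla f-\nabla\tilde f$ for all pairs of cells over a common $\Omega$ with $\nabla f\not\equiv\nabla\tilde f$. A nonzero analytic function on a connected open set has a null zero set, so $\cE$ is closed and null.

\begin{lemma}\label{lem:ker}
At any point of a cell, $\ker\nabla^2f(\X)=\sum_c\cN_c=\sum_{c\in\cC}\cB_c$, where the first sum is over all clusters of the residual.
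\end{lemma}

\begin{proof}
Let $\Z$ be the residual and let $c\in k$. For any matrix $\Z'$ near $\Z$, the matrix $\Z'^T_{[k]}\Z'_{[k]}$ has $\mu_c$ eigenvalues near $z_c^2$. Let $z_c(\Z')^2$ be their mean, let $\V_c(\Z')$ be a smoothly chosen orthonormal basis of their invariant subspace, and put $\U_c(\Z')=\Z'_{[k]}\V_c(\Z')/z_c(\Z')$. These are smooth functions of $\Z'$. Along a branch the type is constant, so the $\mu_c$ eigenvalues remain equal. Hence \eqref{eq:rep} holds along the branch with these functions and with smoothly varying projections $\bPi_c$.

Differentiate along the branch in a direction $\dot\X$, so that $\dot\Z=\nabla^2f(\X)\dot\X$. From $\U_c^T\Z_{[k]}\V_c=z_c\I$ we get
\[
\U_c^T\dot\Z\V_c=\dot z_c\I-z_c(\dot\U_c^T\U_c+\V_c^T\dot\V_c).
\]
The matrix in parentheses is skew-symmetric, so $\dot\Z$ is orthogonal to $\cN_c$. Since $\dot\X$ is arbitrary and the Hessian is self-adjoint, $\cN_c\subseteq\ker\nabla^2f(\X)$.

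Now let $\dot\X$ lie in the kernel. Then $\dot\Z=\0$, so $z_c$, $s_c$, $\U_c$ and $\V_c$ all have zero derivative. Differentiating $\X=\Z+\sum_k\bS^{(k)}$ gives $\dot\X=\sum_cs_c\U_c\dot\bPi_c\V_c^T\in\sum_{c\in\cC}\cB_c$. The inclusions $\cB_c\subseteq\cN_c$ complete the proof.
\end{proof}

We write $\cN$ for the space in Lemma~\ref{lem:ker}. The next lemma shows that singular values of different submatrices cannot cancel identically.

\begin{lemma}\label{lem:indep}
Suppose that all clusters of $\Z$ have multiplicity one, so that $z_c$ and $\bu_c\bv_c^T$ extend analytically to nearby matrices. Let $\epsilon_c$ be constants, with $\epsilon_c=0$ unless $\varphi_k(z_c)$ is defined. If
\[
\sum_k\sum_{c\in k}\epsilon_c\,\varphi_k(z_c)\,\bu_c\bv_c^T=\0
\]
on a neighborhood of $\Z$, then every $\epsilon_c$ is zero.
\end{lemma}

\begin{proof}
Let $\psi_k'=\varphi_k$ and $\Psi_k=\sum_{c\in k}\epsilon_c\psi_k(z_c)$. This is a function of the submatrix of module $k$. Since $\nabla z_c=\bu_c\bv_c^T$, the sum $\sum_k\Psi_k$ is constant near $\Z$.

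Suppose some coefficient is nonzero. Among the modules with a nonzero coefficient, choose $k$ maximal under inclusion, and denote its submatrix by $\W: m\times n$. Each of the other such modules omits an entry of $\W$. Differentiating once in every entry of $\W$ therefore gives $q(\partial)\Psi_k=0$, where $q(\bXi)=\prod_{a,b}\bXi[a,b]$ and $\partial$ is the matrix of partial derivatives.

We have $\Psi_k(\m O_1\W\m O_2^T)=\Psi_k(\W)$ for rotations $\m O_1,\m O_2$ near the identity. So on a fixed small ball, $\Psi_k$ is annihilated by all the operators $q(\m O_1\partial\,\m O_2^T)$, and hence by the ideal that they generate.

Let $\bXi\in\mathbb C^{m\times n}$ be a common zero of this ideal. The product of the entries of $\m O_1\bXi\m O_2^T$ vanishes on an open subset of the connected analytic manifold $SO(m)\times SO(n)$. Hence one entry vanishes on the whole manifold. The possible values of a given row of a rotation span the space, so $\bXi=\0$. By Hilbert's Nullstellensatz, the ideal contains a power of each variable. Thus $\Psi_k$ is a polynomial on the ball.

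Take $c\in k$ with $\epsilon_c\ne0$, and move $\W$ along the line with direction $\bu_c\bv_c^T$. Only $z_c$ changes, and it changes linearly. So $\varphi_k$ agrees with a polynomial on an interval, and by analyticity on its whole domain. This is impossible, because $\varphi_k$ is unbounded at a finite endpoint.
\end{proof}

Theorem~\ref{thm:crit} now follows. Fix $\X\notin\cE$ and a stationary $\Dec$ with residual $\Z$.

\begin{proof}[Proof that (a) implies (b) and (c)]
If $\cC$ is empty, Lemma~\ref{lem:ker} shows that $\nabla^2f(\X)$ is invertible and that all $\mu_c=1$. Let $\tilde\Dec$ be stationary with the same fit or the same value, and let $\tilde f$ belong to its cell. By the definition of $\cE$, $\nabla f\equiv\nabla\tilde f$. So branches through $\Dec$ and $\tilde\Dec$ have the same residual, and the same fit, for all data near $\X$. By the inverse function theorem, this residual ranges over a neighborhood of $\Z$. Subtract the two representations \eqref{eq:rep} of the fit and apply Lemma~\ref{lem:indep} with $\epsilon_c=p_c-\tilde p_c$. We obtain $p_c=\tilde p_c$ for all $c$, and hence $\tilde\Dec=\Dec$.

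All points of one cell over $\X$ have the same fit. So each cell contains at most one separated decomposition of $\X$, and there are finitely many in total.
\end{proof}

\begin{proof}[Proof that each of (b), (c) and (LI) implies (a)]
Suppose $\cC$ is not empty, so that $\dim\cN>0$. Let $\cG$ be the product over $c\in\cC$ of the manifolds of rank $p_c$ projections on $\mathbb R^{\mu_c}$. It is a compact connected analytic manifold. Substituting $\bPi'\in\cG$ for $\bPi=(\bPi_c)_{c\in\cC}$ in \eqref{eq:rep} gives a decomposition that is aligned with $\Z$ and has the same singular values as $\Dec$. Distinct points give distinct decompositions. The fit changes by
\[
\Theta(\bPi')=\sum_{c\in\cC}s_c\U_c(\bPi'_c-\bPi_c)\V_c^T\in\cN .
\]
By Lemma~\ref{lem:ker}, the derivative of $\Theta:\cG\to\cN$ at $\bPi$ is surjective.

If $\dim\cG>\dim\cN$, then $\Theta$ has other zeros arbitrarily close to $\bPi$. If the dimensions are equal, we use the degree modulo two. For a smooth map from a compact manifold to a connected manifold of the same dimension, all regular values have the same number of preimages modulo two \citep[Chapter 2]{gp}. The image of $\Theta$ is bounded, so this number is even. If $\bPi$ were the only zero, then $\0$ would be a regular value with one preimage. So $\Theta$ has a second zero in both cases. It gives another stationary decomposition with the same fit and value, and (b) and (c) fail.

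Finally, suppose that $\Dec$ also satisfies (LI). Let $\cG_0\subseteq\cG$ be the open set on which (LI) holds. Its complement is the zero set of a product of Gram determinants, which is analytic on $\cG$ and nonzero at $\bPi$. So the complement is null. By Theorem~\ref{thm:det}, $\Theta$ is injective on $\cG_0$, which forces $\dim\cG=\dim\cN$. The set $\Theta(\cG_0)$ has interior, whereas $\Theta(\cG\setminus\cG_0)$ is null, and the critical values are null by Sard's theorem. Hence some regular value has exactly one preimage, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\X\notin\cE$ and a local minimizer $\Dec$ with residual $\Z$. We show that $\cC$ is empty, using three further lemmas. A \emph{relation} is a family $(\G_c)_{c\in\cC}$ of symmetric matrices with $\sum_{c\in\cC}\U_c\G_c\V_c^T=\0$.

\begin{lemma}\label{lem:trace}
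We have $p_c=1$ for all $c\in\cC$. In every relation, $\tr\G_c=0$ for each $c$.
\end{lemma}

\begin{proof}
We first prove the following claim: if a relation has $(\I-\bPi_c)\G_c(\I-\bPi_c)=\0$ for all $c$, then all the matrices $\m H_c=\bPi_c\G_c\bPi_c$ vanish.

Let $\m K_c=(\G_c\bPi_c-\bPi_c\G_c)/s_c$, which is skew-symmetric. For each $c\in\cC$, replace $s_c\bPi_c$ in \eqref{eq:rep} by
\[
e^{t\m K_c}(s_c\bPi_c+t\m H_c)e^{-t\m K_c}.
\]
This curve has derivative $\G_c$ at $t=0$, so the fit changes by $O(t^2)$. The inner product of that change with $\Z$ is exactly $t\sum_cz_c\tr\m H_c$. The squared error term of $F$ therefore changes by $-t\sum_cz_c\tr\m H_c+O(t^4)$. The positive singular values contributed by $c$ are the eigenvalues of $s_c\I+t\m H_c$ on the range of $\bPi_c$. Since $\rho_k'(s_c)=z_c$, the linear terms cancel, and $F$ changes by
\[
\frac{t^2}2\sum_k\sum_{c\in\cC,\ c\in k}\rho_k''(s_c)\|\m H_c\|_F^2+O(t^3).
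\]
Local minimality and $\rho_k''<0$ prove the claim.

Suppose $p_c\ge2$ for some $c\in\cC$, and take a nonzero traceless symmetric $\m H=\bPi_c\m H\bPi_c$. By Lemma~\ref{lem:ker}, $\U_c\m H\V_c^T\in\sum_{l\in\cC}\cB_l$. Moving all terms to one side gives a relation that contradicts the claim. So $p_c=1$.

In any relation, $\G_c-(\tr\G_c)\bPi_c$ is now traceless. Hence $\sum_c(\tr\G_c)\U_c\bPi_c\V_c^T$ lies in $\cN=\sum_{l\in\cC}\cB_l$, and the claim gives $\tr\G_c=0$.
\end{proof}

Lemmas~\ref{lem:ker} and \ref{lem:trace} give the two counts
\begin{equation}\label{eq:count}
\dim\cN\le\sum_{c\in\cC}(\mu_c-1),\qquad
\dim\cN_c=\tfrac12(\mu_c-1)(\mu_c+2)\ge2(\mu_c-1)\quad(c\in\cC).
\end{equation}
So if $\cC$ is not empty, there are many relations. We will square a relation to obtain one with a nonzero trace.

\begin{lemma}\label{lem:square}
Let $\W$ be a matrix, and let $\U_z,\V_z$ be matched orthonormal bases of its singular subspaces for each positive singular value $z$. Let $\mathcal T$ be a set of these values, and let $\mathcal A$ be the space of sums $\sum_{z\in\mathcal T}\U_z\m H_z\V_z^T$ with each $\m H_z$ symmetric. If $\m L$ and $\m R$ are symmetric and $\m L\W+\W\m R\in\mathcal A$, then $\m L^2\W-\W\m R^2\in\mathcal A$.
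\end{lemma}

\begin{proof}
Let $\bDelta=\m L\W+\W\m R$. Both $\bDelta\W^T$ and $\W\m R\W^T$ are symmetric, so $\m L\W\W^T$ is symmetric. Thus $\m L$ commutes with $\W\W^T$, and similarly $\m R$ commutes with $\W^T\W$. It follows that $\m L\U_z=\U_z\m L_z$ and $\m R\V_z=\V_z\m R_z$ with $\m L_z$ and $\m R_z$ symmetric. Then $\bDelta=\sum_zz\U_z(\m L_z+\m R_z)\V_z^T$, so $\m L_z=-\m R_z$ for $z\notin\mathcal T$. The terms with $z\notin\mathcal T$ therefore vanish in $\m L^2\W-\W\m R^2=\sum_zz\U_z(\m L_z^2-\m R_z^2)\V_z^T$.
\end{proof}

In a standard design, label each module as global, row-shared, column-shared or individual. If several labels apply, as happens when $I=1$ or $J=1$, choose one. Each cluster takes the label of its module.

\begin{lemma}\label{lem:rigid}
In a standard design, a relation that vanishes on all global clusters, or on all individual clusters, is zero. In a nested design, every relation is zero.
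\end{lemma}

\begin{proof}
Consider a standard design. Put $\m L=\sum_{\mathrm{row}}z_c^{-1}\U_c\G_c\U_c^T$ and $\m R=\sum_{\mathrm{col}}z_c^{-1}\V_c\G_c\V_c^T$, with sums over the row-shared and the column-shared clusters in $\cC$. These matrices are symmetric and block diagonal. The row-shared $\U_c$ are mutually orthogonal and satisfy $\U_c^T\Z=z_c\V_c^T$, and the analogous facts hold for the column-shared $\V_c$. So the terms of these two kinds add up to $\m L\Z+\Z\m R$, and
\begin{equation}\label{eq:sq}
\m L^2\Z-\Z\m R^2=\sum_{\mathrm{row}}z_c^{-1}\U_c\G_c^2\V_c^T-\sum_{\mathrm{col}}z_c^{-1}\U_c\G_c^2\V_c^T .
\end{equation}
If the relation has no individual terms, apply Lemma~\ref{lem:square} to $\W=\Z$, with $\mathcal T$ given by the global clusters in $\cC$. If it has no global terms, apply the lemma to each block $\W=\Z_{ij}$ and the corresponding diagonal blocks of $\m L$ and $\m R$, with $\mathcal T$ given by the individual clusters in $\cC$ on that block. In either case the right side of \eqref{eq:sq} extends to a relation by adding only global or individual terms. Lemma~\ref{lem:trace} gives $\tr\G_c^2=0$, so $\G_c=\0$, for all row-shared and column-shared $c$. The remaining terms of the original relation are mutually orthogonal, so they also vanish.

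Now consider a nested design with $J=1$. Put $\bGam_k=\sum_{c\in\cC,\,c\in k}z_c^{-1}\V_c\G_c\V_c^T$. This matrix commutes with $\m C_k=\Z_{[k]}^T\Z_{[k]}$, and the relation reads $\sum_k\Z_{[k]}\bGam_k=\0$. Let $\m T_k$ be the sum of $\bGam_l$ over the modules $l$ that strictly contain $k$, and let $\m T_k^+=\m T_k+\bGam_k$. The relation says that $\Z_{i1}\m T_k^+=\0$ whenever $k$ is the smallest module containing row set $i$.

The matrix $\m C_k$ is the sum of $\Z_{i1}^T\Z_{i1}$ over these row sets $i$ and of $\m C_l$ over the maximal modules $l$ strictly inside $k$. For such $l$ we have $\m T_l=\m T_k^+$. By induction from the smallest modules, $\m C_k$ commutes with $\m T_k^+$, and hence with $\m T_k$. So $\bGam_k'=(\m T_k^+)^2-\m T_k^2$ is symmetric, commutes with $\m C_k$, and vanishes on every eigenspace of $\m C_k$ on which $\bGam_k$ vanishes. Telescoping gives $\sum_k\Z_{[k]}\bGam_k'=\0$, which is therefore another relation. If $k$ is maximal with $\bGam_k\neq\0$, then $\m T_k=\0$, and the new relation has the coefficients $z_c^{-1}\G_c^2$ for $c\in k$. One of these has positive trace, contradicting Lemma~\ref{lem:trace}.
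\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\cC$ is not empty. In a nested design, Lemma~\ref{lem:rigid} shows that the spaces $\cN_c$, $c\in\cC$, are linearly independent. This contradicts \eqref{eq:count}.

In a standard design, let $a_G,a_R,a_C,a_I$ be the sums of $\mu_c-1$ over the split clusters with the four labels, and let $d=\dim\cN>0$. Lemma~\ref{lem:rigid} and \eqref{eq:count} give
\[
2(a_G+a_R+a_C)\le d,\qquad 2(a_I+a_R+a_C)\le d,\qquad d\le a_G+a_R+a_C+a_I .
\]
These inequalities force $a_R=a_C=0$ and $d=2a_G=2a_I$. So there is an individual split cluster $c$. Moreover, the spaces $\cN_g$ of the global split clusters are independent and have total dimension at least $d$, so they span $\cN$. A nonzero element of $\cN_c$ can thus be written in two ways:
\[
\bDelta=\U_c\G_c\V_c^T=\sum_g\U_g\G_g\V_g^T .
\]
Computing $\bDelta\Z^T\bDelta$ from each expression gives
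\[
z_c\U_c\G_c^2\V_c^T=\sum_gz_g\U_g\G_g^2\V_g^T .
\]
Since $\tr\G_c^2>0$, this contradicts Lemma~\ref{lem:trace}.

Hence every local minimizer is separated, and part 2 follows from Theorem~\ref{thm:crit}. A global minimizer exists, and by part 2 no other local minimizer has the same value. Any decomposition with the same fit and no larger $\fpen$ is also a global minimizer, so it is the same decomposition. This proves part 1.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bochnak et al.(1998)]{bcr} Bochnak J, Coste M, Roy MF (1998) \emph{Real Algebraic Geometry}. Springer.

\bibitem[Chen et al.(2013)]{chen} Chen K, Dong H, Chan KS (2013) Reduced rank regression via adaptive nuclear norm penalization. \emph{Biometrika} 100:901--920.

\bibitem[Cox(2020)]{cox} Cox G (2020) Almost sure uniqueness of a global minimum without convexity. \emph{Annals of Statistics} 48:584--606.

\bibitem[Drusvyatskiy et al.(2016)]{dil} Drusvyatskiy D, Ioffe AD, Lewis AS (2016) Generic minimizing behavior in semialgebraic optimization. \emph{SIAM Journal on Optimization} 26:513--534.

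\bibitem[Feng et al.(2018)]{ajive} Feng Q, Jiang M, Hannig J, Marron JS (2018) Angle-based joint and individual variation explained. \emph{Journal of Multivariate Analysis} 166:241--265.

\bibitem[Gaynanova and Li(2019)]{slide} Gaynanova I, Li G (2019) Structural learning and integrative decomposition of multi-view data. \emph{Biometrics} 75:1121--1132.

\bibitem[Guillemin and Pollack(1974)]{gp} Guillemin V, Pollack A (1974) \emph{Differential Topology}. Prentice-Hall.

\bibitem[Hoheisel and Paquette(2022)]{hp} Hoheisel T, Paquette E (2022) Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization. arXiv:2205.08442.

\bibitem[Horn and Johnson(1991)]{hj} Horn RA, Johnson CR (1991) \emph{Topics in Matrix Analysis}. Cambridge University Press.

\bibitem[Lewis(1995)]{lewis} Lewis AS (1995) The convex analysis of unitarily invariant matrix functions. \emph{Journal of Convex Analysis} 2:173--183.

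\bibitem[Lock(2024)]{lock} Lock EF (2024) Empirical Bayes linked matrix decomposition. arXiv:2408.00237.

\bibitem[Lock et al.(2013)]{jive} Lock EF, Hoadley KA, Marron JS, Nobel AB (2013) Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. \emph{Annals of Applied Statistics} 7:523--542.

\bibitem[Lock et al.(2022)]{lph} Lock EF, Park JY, Hoadley KA (2022) Bidimensional linked matrix factorization for pan-omics pan-cancer analysis. \emph{Annals of Applied Statistics} 16:193--215.

\bibitem[Nakajima et al.(2013a)]{samf} Nakajima S, Sugiyama M, Babacan SD (2013a) Variational Bayesian sparse additive matrix factorization. \emph{Machine Learning} 92:319--347.

\bibitem[Nakajima et al.(2013b)]{nak13} Nakajima S, Sugiyama M, Babacan SD, Tomioka R (2013b) Global analytic solution of fully-observed variational Bayesian matrix factorization. \emph{Journal of Machine Learning Research} 14:1--37.

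\bibitem[Nakajima et al.(2015)]{nak15} Nakajima S, Tomioka R, Sugiyama M, Babacan SD (2015) Condition for perfect dimensionality recovery by variational Bayesian PCA. \emph{Journal of Machine Learning Research} 16:3757--3811.

\bibitem[Park and Lock(2020)]{park} Park JY, Lock EF (2020) Integrative factorization of bidimensionally linked matrices. \emph{Biometrics} 76:61--74.

\bibitem[van den Dries and Miller(1996)]{vdm} van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84:497--540.

\end{thebibliography}

\end{document}
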